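# How Much Stability Can a Liquidation Rule Buy? Sharp Small-Noise Survival Exponents for a Dividend-Maximising Firm

Claude

*Autonomous unpublished manuscript*

## Abstract

A regulator commits to a liquidation rule, and shareholders then maximise expected discounted dividends with no payout restriction. We determine how long the firm can be made to survive when the rule may be any randomised function of the history of the surplus net of dividends. The surplus is a diffusion absorbed at zero, with Lipschitz coefficients, positive drift of slope below the discount rate $\delta$, and variance of order $\varepsilon$. As $\varepsilon\to0$, the largest expected survival time over all rules is $\exp((\kappa+o(1))/\varepsilon)$, where $\kappa>0$ solves a deterministic variational problem. The exponent is attained by deterministic rules that track a single capital score, have a unique optimal response, and cost shareholders asymptotically nothing. A non-increasing hazard rate in the current surplus cannot attain any positive exponent. In the same limit we find the frontier between shareholder value and the discounted liquidation probability of a well-capitalised firm. For constant drift $\mu$ and variance $\varepsilon\sigma^2$, we obtain $\kappa=2\kappa_0\mu^2/(\sigma^2\delta)$ with $\kappa_0\approx0.39$. In that case liquidation rules match the exponent of direct dividend control exactly when shareholders give up at most the fraction $\kappa_0$ of the maximal franchise value.

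## 1. Introduction

### 1.1 Background and motivation

A regulator can restrict a firm's distributions, and can decide when the firm is wound up. Avanzi, Wong and Zhu (2026) study both instruments in a diffusion model where liquidation occurs at a surplus-dependent rate. In their central example, softening liquidation raises shareholder value but can shorten the life of a well-capitalised firm, because shareholders respond by holding less capital. A binding ban on distributions restores survival.

That comparison covers a few designs, each of which looks only at the current surplus. A supervisor also knows how well capitalised the firm has been in the past. This raises two questions.

- How much stability can the liquidation rule deliver by itself, if it may use the entire surplus history?
- When can such a rule replace a restriction on distributions?

We allow every rule that observes the surplus net of dividends. This class contains the first-passage, Parisian, occupation-time, draw-down and Omega rules, each combined with ruin at zero. It is also the relevant class when payouts can be disguised as expenses. Unlike Avanzi et al. (2026), we permit dividends at every positive surplus, so as to isolate the effect of liquidation.

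Two forces determine the answer. Memory lets the regulator charge shareholders for running on thin capital, by moving the firm closer to closure. On the other hand, a run of bad luck looks like a period of excessive payouts. A rule that deters the payouts must sometimes close an unlucky firm. In the small-noise limit we turn these observations into matching lower and upper bounds.

### 1.2 Related literature

**Dividends under a given liquidation rule.** The valuation criterion is that of de Finetti (1957). Surplus-dependent liquidation rates were introduced into this problem by Albrecher, Gerber and Shiu (2011). Recent solutions include Mata and Renaud (2024) for Lévy surplus, Bodnariu, Engler and Rodosthenous (2026) with dividends permitted in distress, and Xu, Li, Xu and Palmowski (2026) with voluntary liquidation. These papers take the rule as given.

**Value and stability.** Paulsen (2003), Thonhauser and Albrecher (2007) and Hernández, Junca and Moreno-Franco (2018) put a solvency constraint or a lifetime criterion directly into the dividend problem. Avanzi et al. (2026) and Bayraktar, Chevalier, Ly Vath and Wang (2026) compare parametric families of regulations numerically.

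**Dynamic contracts.** We borrow two ideas from DeMarzo and Sannikov (2006): promised value serves as a state variable, and diversion is deterred when that value responds at least one-for-one to cash. Hartman-Glaser, Mayer and Milbradt (2019) combine such contracts with cash reserves. Those papers maximise investors' value, whereas our regulator maximises survival and controls only the liquidation time. Statistical tests as incentive devices appear in Radner (1985), and exponential rates in moral hazard in Frick, Iijima and Ishii (2023). The deviation in our upper bound is a form of the looting described by Akerlof and Romer (1993). Our probabilistic tools are the standard change-of-measure argument and the estimates of Freidlin and Wentzell (2012). We know of no earlier determination of the optimal survival exponent over all history-dependent liquidation rules.

### 1.3 Statement of contributions

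All results hold under Assumption 2.1, and all exponents refer to the limit $\varepsilon\to0$.

**The optimal survival exponent.** We identify the largest exponent $\kappa$ that any liquidation rule can induce in an optimally managed firm (Theorem 4.1).

**Rules that attain it.** We construct deterministic rules based on one score, under which a higher surplus path never brings liquidation forward. We solve the shareholders' problem under these rules exactly (Theorem 3.1). Suitable score rules attain $\kappa$ while the loss of shareholder value tends to zero.

**When payout restrictions can be replaced.** For sufficiently large initial surplus, we find the frontier between value and discounted liquidation probability. It coincides with the frontier under dictated dividends when the permitted loss of value is small enough (Theorem 5.1). For constant coefficients the exact threshold is about 39% of the maximal franchise value (Theorem 6.1).

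### 1.4 Paper structure

Section 2 sets up the model. Section 3 solves the dividend problem under a score rule. Section 4 treats survival and Section 5 the frontier. Section 6 gives explicit formulas for constant coefficients, and Section 7 concludes. The Appendix contains all proofs.

## 2. Mathematical formulation

Let $W$ be the coordinate process on Wiener space, with augmented filtration $(\mathcal F_t)$. The surplus follows

$$dR_t=\mu(R_t)\,dt+\sqrt\varepsilon\,\sigma(R_t)\,dW_t-dD_t,\qquad R_{0-}=x>0.$$

A *strategy* $D$ is adapted, non-decreasing and càdlàg, with $D_{0-}=0$ and $\Delta D_t\le R_{t-}$. Both $R$ and $D$ are stopped at $\tau_0=\inf\{t:R_t=0\}$.

**Assumption 2.1.** The functions $\mu,\sigma$ are Lipschitz on $[0,\infty)$, with $\mu\ge\mu_0>0$ and $0<\sigma_0\le\sigma\le\sigma_1$. The discount rate $\delta>0$ satisfies $\operatorname{ess\,sup}\mu'<\delta$.

The last condition is the growth condition of Avanzi et al. (2026). Extend $\mu,\sigma$ to $(-\infty,0)$ by their values at zero, and put

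$$c(y)=\mu(y)-\delta y,\qquad \bar g=\mu(0)/\delta,\qquad r(g)=c^{-1}(\delta g),\qquad \bar x=r(0).$$

Here $c$ is income net of the cost of holding capital. We fix $\alpha\in(0,\delta]$ with $c'\le-\alpha$ a.e. The level $r(g)$ is the constant surplus at which this net income has present value $g$. It decreases from $\bar x$ to $0$ as $g$ runs from $0$ to $\bar g$.

**Definition 2.1.** A *liquidation rule* assigns measurably to each non-negative càdlàg path $R$ without upward jumps a non-increasing, right-continuous function $\Gamma:[0,\infty)\to[0,1]$ such that

1. $\Gamma_t=0$ for $t\ge\tau_0$;
2. if two paths agree on $[0,t)$, so do their functions $\Gamma$.

We set $\Gamma_{0-}=1$. The liquidation time is $T=\inf\{t:\Gamma_t\le U\}$, where $U$ is uniform on $(0,1)$ and independent of $W$.

Thus $\Gamma_t$ is the conditional probability of survival to time $t$. A rule may depend on $x$, $\varepsilon$ and the model. The value of a strategy is

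$$\mathcal P(D)=\mathbb E\int_{[0,T]}e^{-\delta t}dD_t=\mathbb E\int_{[0,\infty)}e^{-\delta t}\Gamma_{t-}\,dD_t .$$

A dividend paid at $T$ counts, and any remaining surplus is lost. A *regime* is a rule together with a strategy that maximises $\mathcal P$ under it.

**Proposition 2.1.** *For any rule and strategy, define*

$$dF_t=\Gamma_tc(R_t)\,dt+R_t\,d\Gamma_t,\qquad Z_t=\mathbb E\Big[\int_{(t,\infty)}e^{-\delta(u-t)}dF_u\,\Big|\,\mathcal F_t\Big].$$

*Then $Z_t\le\bar g\,\Gamma_t$ and*

$$\mathcal P(D)=x+\mathbb E\int_{[0,\infty)}e^{-\delta t}dF_t\le x+\bar g. \tag{2.1}$$

*In a regime, $Z_t\ge0$.*

On $\{\Gamma_t>0\}$ we call $G_t=Z_t/\Gamma_t$ the *franchise value*. It is the value of a surviving firm in excess of its surplus.

## 3. Optimal shareholder value under a score rule

Let $\mathcal L=\frac12\varepsilon\sigma^2\partial_y^2+\mu\,\partial_y$, and define

$$H(y)=\int_0^y\frac{2\mu(z)}{\sigma^2(z)}dz,\qquad p(y)=\frac{\int_0^ye^{-H(z)/\varepsilon}dz}{\int_0^\infty e^{-H(z)/\varepsilon}dz}.$$

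Then $\mathcal Lp=0$. Fix a smooth non-increasing function $\chi$ that equals $1$ on $[0,\frac12]$, is positive on $[0,1)$, and vanishes on $[1,\infty)$.

We first choose the value function that shareholders should face, and then read off the rule.

**Definition 3.1.** Choose $s_0\in(0,\bar g)$, $\zeta>0$ and $b:[0,s_0]\to[2\zeta,\infty]$ such that $\beta=1/b$ is smooth and $b(s_0)<r(s_0)$. Put

$$h(y,s)=\int_0^yp'(z)\chi(z\beta(s))\,dz,\qquad w(y,s)=y+s\,h(y,s),$$

$$a(y,s)=\frac{\delta w-\mathcal Lw}{w_s}\big(y\wedge b(s),s\big).$$

The *score* solves $\dot S_t=a(R_t,S_t)$ with $S_0=s_0$. The *score rule* liquidates the firm as soon as $R_t=0$ or $S_t=0$.

**Lemma 3.1.** *For small $\varepsilon$, the function $a$ is well defined and locally Lipschitz on $(0,\infty)\times[0,s_0]$, is non-decreasing in $y$, and satisfies $a(\cdot,s_0)<0$. Moreover, as $\varepsilon\to0$,*

$$a(y,s)=\delta s-c(y)+o(1)\quad\text{uniformly for }\zeta\le y\le b(s). \tag{3.1}$$

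Hence the score stays in $[0,s_0]$, and a pointwise higher surplus path is never liquidated earlier. By (3.1), the score is an account that earns interest $\delta$ and is debited with $c(R)$. What shareholders save by holding less capital is deducted from it. Capital above $b(S)$ earns no credit.

**Theorem 3.1.** *For small $\varepsilon$, shareholder value under the score rule is $w(x,s_0)$, and the optimal strategy is unique up to liquidation. It pays $(x-b(s_0))^+$ at time zero, reflects $R$ downwards at $b(S_t)$, and pays the remaining surplus if $S$ reaches zero.*

## 4. Expected survival time

Let $m^*_\varepsilon(x)$ be the supremum of $\mathbb E[T]$ over all regimes. For $v\in L^2(0,\infty)$, let $\varphi=\varphi^{y,v}$ solve

$$\dot\varphi=\mu(\varphi)-\sigma(\varphi)v,\qquad\varphi_0=y .$$

Define

$$I(v)=\frac12\int_0^\infty v_t^2\,dt,\qquad J_\theta(\varphi)=\int_0^\theta e^{-\delta t}c(\varphi_t)\,dt,$$

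$$A(y,s)=\inf\{I(v):J_\theta(\varphi^{y,v})\ge s\text{ for some }\theta\ge0\}.$$

The quantity $H(y)$ is the large-deviation cost of ruin from $y$. The quantity $A(y,s)$ is the cost of a run of bad luck that would have earned shareholders a franchise value $s$, had they produced it by paying dividends. Set

$$k(g)=\min\{H(r(g)),\,A(r(g),g)\},\qquad K(g)=\sup_{g\le g'\le\bar g}k(g'),\qquad\kappa=K(0). \tag{4.1}$$

Our main result is the following.

**Theorem 4.1.** *Under Assumption 2.1, for every $x>0$,*

$$\lim_{\varepsilon\to0}\varepsilon\log m_\varepsilon^*(x)=\kappa .$$

*Moreover, there are score rules, one for each small $\varepsilon$, whose unique optimal strategies satisfy*

$$\varepsilon\log T\to\kappa\ \text{ in probability},\qquad\mathcal P(D)\to x+\bar g .$$

By (2.1), no rule gives shareholders more than $x+\bar g$. The loss of value vanishes because the score rules phase in their capital target slowly.

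The proof uses three lemmas. A *test* is a tuple $(y,s,v,\theta)$, with $\theta>0$ and $v\ge0$ supported in $[0,\theta]$, such that

- $\varphi^{y,v}_\theta<0$ (a *ruin test*), or
- $J_\theta(\varphi^{y,v})>s$ (a *looting test*).

We write $X^y$ for the diffusion started at $y$, without dividends or absorption.

**Lemma 4.1.**

1. *The function $A$ is lower semicontinuous on $[0,\infty)\times\mathbb R$. There is $\vartheta\in(0,1)$ such that $A(y,s)>0$ whenever $y\ge0$ and $s>\vartheta c(y)^+/\delta$.*
2. *For $g\in[0,\bar g]$ and $\lambda>0$, there is a test with $y>r(g)$, $s>g$ and $I(v)<k(g)+\lambda$.*
3. *We have $0<\kappa<H(\bar x)$, and $K(g)=H(r(g))$ for all $g$ close enough to $\bar g$.*
4. *For $y\ge0$, $\ \limsup_{\varepsilon\to0}\varepsilon\log\mathbb P(\sup_\theta J_\theta(X^y)\ge s)\le-A(y,s)$.*

The next lemma is the key to the upper bound. It assumes nothing about the form of the rule.

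**Lemma 4.2.** *Fix a test $(y,s,v,\theta)$ and $\lambda>0$. There is $\varepsilon_0>0$ with the following property. For $\varepsilon<\varepsilon_0$, every regime, every $t\ge0$ and every $B\in\mathcal F_t$ on which $R_t\le y$ and $Z_t\le s\Gamma_t$,*

$$\mathbb E[\mathbf 1_B(\Gamma_t-\Gamma_{t+\theta})]\ge e^{-(I(v)+\lambda)/\varepsilon}\,\mathbb E[\mathbf 1_B\Gamma_t]. \tag{4.2}$$

*For a ruin test, neither optimality nor the condition on $Z_t$ is needed, and the rule may also observe $D$.*

For the lower bound, take $0<g<s_0<\bar g$ and $6\zeta<\min\{x,g,r(s_0)\}$. Choose a non-increasing $b$ in Definition 3.1 with

$$b=\infty\ \text{ on }[0,g-\zeta],\qquad r-2\zeta\le b\le r-\zeta\ \text{ on }[g,s_0]. \tag{4.3}$$

Under the optimal strategy, let $T'=\inf\{t:R_t\wedge S_t\le\zeta\}$, so that $T'\le T$. On $\{T'<\infty\}$, let $\rho$ be the last time in $[0,T']$ at which $R=b(S)$, with $\rho=0$ if there is none. Put

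$$\Psi_\zeta(y,s)=\min\{H(y-\zeta)-H(\zeta),\ A(y-\zeta,s-2\zeta)\}.$$

**Lemma 4.3.** *Fix $y>2\zeta$, $s\in\mathbb R$ and $\lambda>0$. For small $\varepsilon$ and all $t\ge0$,*

$$\mathbb P(T'<\infty,\ \rho\le t,\ R_\rho\ge y,\ S_\rho\ge s)\le(1+t)\,e^{-(\Psi_\zeta(y,s)-\lambda)/\varepsilon}.$$

*Moreover, $\rho\le2\bar g/(\alpha\zeta)$ on $\{T'<\infty,\ S_\rho>g\}$.*

For comparison, we record what happens when the regulator has less information, or more.

**Proposition 4.1.**

1. *Restrict the rules to $\Gamma_t=\exp(-\int_0^t\omega(R_u)du)\mathbf 1_{\{t<\tau_0\}}$, with $\omega:(0,\infty)\to[0,\infty)$ non-increasing. Then $\limsup_{\varepsilon\to0}\varepsilon\log m_\varepsilon^*(x)\le0$.*
2. *Allow the rules to depend non-anticipatively on both $R$ and $D$. Then $\varepsilon\log m_\varepsilon^*(x)\to H(\bar x)$.*

## 5. The value–stability frontier

Expected survival is insensitive to a small risk of early failure. The discounted liquidation probability $\mathbb E[e^{-\delta T}]$ is sensitive to it, and it leads to a trade-off with value.

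Let $q^{\rm rule}_\varepsilon(x,g)$ be the infimum of $\mathbb E[e^{-\delta T}]$ over regimes with $\mathcal P(D)\ge x+g$. Let $q^{\rm dict}_\varepsilon(x,g)$ be the same infimum when $D$ need not be optimal, so that the regulator can dictate dividends.

**Theorem 5.1.** *Under Assumption 2.1, let $0<g<\bar g$ and $x\ge r(g)$. As $\varepsilon\to0$,*

$$-\varepsilon\log q^{\rm rule}_\varepsilon(x,g)\to K(g),\qquad-\varepsilon\log q^{\rm dict}_\varepsilon(x,g)\to H(r(g)).$$

*The first exponent is approached by score rules, and the second by constant dividend barriers. The two coincide for all $g$ close enough to $\bar g$.*

A constant barrier is what a binding distribution ban produces in Avanzi et al. (2026). Their regulation-only design therefore has the best possible exponent for its cost. When that cost is small enough, a liquidation rule achieves the same exponent without a ban.

## 6. Reduced case: constant coefficients

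Let $\mu$ and $\sigma$ be constant. Put $\Lambda=2\mu^2/(\sigma^2\delta)$ and

$$f(z)=\inf_{\xi>0}\frac{(e^\xi-\xi-z)^2}{2e^{2\xi}-8e^\xi+4\xi+6},\qquad0\le z\le1.$$

**Theorem 6.1.** *The equation $f(z)=z$ has a unique root $\kappa_0\in(0,1)$. For $g=(1-z)\mu/\delta$,*

$$H(r(g))=\Lambda z,\qquad K(g)=\Lambda\min\{z,\kappa_0\}.$$

*In particular, $\kappa=\kappa_0\Lambda$.*

Numerically $\kappa_0\approx0.3899$, with the infimum attained near $\xi=1.97$. Here $z$ is the fraction of the maximal franchise value that shareholders may be asked to give up. Liquidation rules match dictated dividends for $z\le\kappa_0$. A larger sacrifice does not improve their exponent.

| The liquidation rule uses | Best survival exponent |
|---|---|
| The current surplus, through a non-increasing hazard | at most $0$ |
| The surplus history | $\kappa_0\Lambda\approx0.39\,\Lambda$ |
| The surplus and dividend histories | $\Lambda$ |

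By Brownian scaling, the same results describe the limit $\delta\to0$ with fixed noise and initial surplus proportional to $1/\delta$.

## 7. Conclusion

In the small-noise limit, a liquidation rule with one state variable of memory can make an unrestricted, value-maximising firm survive exponentially long. No rule based on the surplus history has a better exponent. Formula (4.1) explains the ceiling. More capital makes ruin less likely, but it lowers the franchise value, so that ordinary bad luck more easily resembles profitable looting.

The results concern exponents and do not identify an optimal rule at fixed $\varepsilon$. They assume that the regulator can commit and knows the model. Under a score rule, the incentive to retain capital near the barrier is strict but exponentially weak. Robustness to a misspecified discount rate, and surplus processes with jumps, remain open.

## Appendix A. Proofs

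Throughout, $C$ denotes a constant that does not depend on $\varepsilon$ and may change from line to line.

### Proof of Proposition 2.1

Put $\delta'=\delta-\alpha/2$. Since $\mu(y)-\delta'y\le\mu(0)$ for $y\ge0$, Itô's formula gives

$$\sup_te^{-\delta't}R_t\le x+\frac{\mu(0)}{\delta'}+\sup_t\Big|\sqrt\varepsilon\int_0^te^{-\delta'u}\sigma(R_u)\,dW_u\Big|\in L^2. \tag{A.1}$$

Integration by parts gives

$$d(e^{-\delta t}\Gamma_tR_t)=e^{-\delta t}\big(dF_t-\Gamma_{t-}dD_t+\sqrt\varepsilon\,\Gamma_{t-}\sigma(R_t)\,dW_t\big).$$

Taking expectations and using (A.1) yields the identity in (2.1). The upper bounds follow from $c(R)\le\mu(0)$ and $R\,d\Gamma\le0$.

Now let $D$ be optimal and $B\in\mathcal F_t$. Paying the whole surplus at time $t$ on $B$ changes the value by

$$-e^{-\delta t}\mathbb E[\mathbf 1_B(R_t\Delta\Gamma_t+Z_t)]\ge-e^{-\delta t}\mathbb E[\mathbf 1_BZ_t].$$

The change cannot be positive, so $Z_t\ge0$. ∎

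The definition of $Z$ and (A.1) also give

$$dZ_t=\big(\delta Z_t-\Gamma_tc(R_t)\big)dt-R_t\,d\Gamma_t+dM_t, \tag{A.2}$$

where $M$ is a martingale that is square integrable on bounded intervals.

### Proof of Lemma 3.1

For $0<y\le\zeta$ we have $h=p$. Hence $w_s=p>0$ and $a=\delta s-c(y)/p(y)$. This increases in $y$, because $\zeta<\bar x$ makes $c$ positive there.

For $\zeta\le y\le b(s)$, direct calculation gives $w_s=h+sh_s$ and $a=\delta s-c(y)+E(y,s)$, where

$$E=-\frac{c(1-h)+s\mathcal Lh+(\delta s-c)sh_s}{h+sh_s},$$

$$\mathcal Lh=\tfrac12\varepsilon\sigma^2p'\beta\,\chi'(y\beta),\qquad h_s=\beta'\int_{y/2}^yzp'(z)\chi'(z\beta)\,dz.$$

Here we used $\chi(z\beta)=1$ for $z\le y/2$. The same fact gives $0\le1-h\le1-p(y/2)$.

With $\nu=2\mu_0/\sigma_1^2$ and $\varepsilon\le1$, we have

$$p'(z)\le C\varepsilon^{-1}e^{-\nu z/\varepsilon},\qquad\varepsilon|p''(z)|\le C(1+z)p'(z).$$

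Thus $w_s\to1$ uniformly on this region. For small $\varepsilon$ it follows that, almost everywhere,

$$|E|+|E_y|\le C\varepsilon^{-1}(1+y)^2e^{-\nu y/(2\varepsilon)}.$$

The right side tends to zero uniformly for $y\ge\zeta$. This proves (3.1), and also monotonicity in $y$, since $-c'\ge\alpha$.

Next, $a(y,s_0)\le\delta s_0-c(b(s_0))+o(1)<0$. Finally, $a$ is locally Lipschitz because its numerator, its positive denominator and $y\wedge b(s)=1/\max\{1/y,\beta(s)\}$ are. ∎

### Proof of Theorem 3.1

The function $w$ is $C^2$ in $y$ and $C^1$ in $s$, with $w(0,s)=0$ and $y\le w\le y+s_0$. The derivative $w_y$ is bounded and at least one. It exceeds one exactly when $s>0$ and $y<b(s)$.

For $y\ge b(s)$, the functions $h$ and $w_s$ do not depend on $y$, and $\mathcal Lh=0$. The definition of $a$ therefore gives, for all $y>0$,

$$\mathcal Lw+aw_s-\delta w=c(y)-c(y\wedge b(s))\le0,$$

with strict inequality exactly when $y>b(s)$.

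Take any strategy. Since $a$ is bounded above on bounded sets, $S$ has a limit at a finite $T$, which we denote by $S_T$. Apply Itô's formula to $e^{-\delta t}w(R_t,S_t)$ up to

$$T_n=T\wedge n\wedge\inf\{t:R_t\notin(1/n,n)\}.$$

Then $T_n\uparrow T$. Either $T_n=T$ eventually, or $T=\infty$, or $R_{T-}=0$. In the last two cases $e^{-\delta T_n}w(R_{T_n},S_{T_n})\to0$. By (A.1), dominated convergence and monotone convergence,

$$\begin{aligned}w(x,s_0)-\mathcal P(D)=\mathbb E\Big[&\int_0^Te^{-\delta t}\big(c(R_t\wedge b(S_t))-c(R_t)\big)dt+\int_0^Te^{-\delta t}(w_y(R_t,S_t)-1)\,dD^c_t\\&+\sum_{0\le t\le T}e^{-\delta t}\int_{R_t}^{R_{t-}}(w_y(z,S_t)-1)\,dz+e^{-\delta T}w(R_T,S_T)\mathbf 1_{\{T<\infty\}}\Big],\end{aligned}$$

where $D^c$ is the continuous part of $D$. All four terms are non-negative. They vanish exactly when the following hold almost surely:

- $R\le b(S)$ on $[0,T)$;
- on $[0,T)$, the measure $dD$ is carried by $\{R=b(S)\}$;
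- if $T<\infty$, then $R_T=0$, and a jump at $T$ occurs only if $S_T=0$.

These conditions describe the stated strategy.

It remains to show that this strategy exists and is unique. While $R\in(1/n,n)$, we may replace $b$ by a finite smooth function that equals $b$ on $\{b\le n\}$ and exceeds $n$ elsewhere. The pair $(b(S)-R,S)$ then solves an equation with Lipschitz coefficients and normal reflection in a half-plane. Such an equation has a pathwise unique strong solution (Tanaka, 1979). Let $n\to\infty$. Explosion is excluded by (A.1). ∎

### Proof of Lemma 4.1

*Part 1.* For $y\ge0$ we have $\varphi_t\ge\mu_0t-\sigma_1\sqrt{2I(v)t}$. If $I(v)\le C$, then $\varphi_t>\bar x$ after some time $\theta_C$, and from then on $J_\theta$ decreases. So only $\theta\le\theta_C$ matters.

A sequence of controls with bounded cost and convergent starting points has a subsequence along which the controls converge weakly and, by Arzelà–Ascoli, the paths converge uniformly on $[0,\theta_C]$. The limit solves the controlled equation, and $I$ is weakly lower semicontinuous. Hence $A$ is lower semicontinuous, and its infimum is attained when finite.

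If $A(y,s)=0$, the control $v=0$ is therefore feasible. Its path satisfies $c(\varphi_t)\le c(y)-\alpha\mu_0t$. This forces $s\le\vartheta c(y)^+/\delta$, with $\vartheta=1-\exp(-\delta\mu(0)/(\alpha\mu_0))$.

*Part 2.* The control $v=2\mu(\varphi)/\sigma(\varphi)$ gives $\dot\varphi=-\mu(\varphi)$, and moves the path from $y$ down to $y'$ at cost $H(y)-H(y')$. If $k(g)=H(r(g))$, use it from just above $r(g)$ to just below $0$. If $g=0$, use it from $\bar x$ for a short time, which gives $J_\theta>0$ at arbitrarily small cost.

Otherwise, take a nearly optimal pair $(v,\theta)$ for $A(r(g),g)$. Here $\theta>0$, since $g>0$. Replace $v$ by $(v^++\eta)\mathbf 1_{[0,\theta]}$ with $\eta>0$ small. This lowers the path strictly on $(0,\theta]$, so $J_\theta>g$.

In the last two cases, continuity in the starting point allows $y>r(g)$ and $s>g$.

*Part 3.* By part 1, $k>0$ on $(0,\bar g)$. The looting test constructed for $g=0$ shows, by comparison, that $A(r(g),g)\to0$ as $g\downarrow0$. Together with $k(g)\le H(r(g))$, this gives $\kappa<H(\bar x)$.

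As $g\uparrow\bar g$, we have $H(r(g))\to0$, while $\liminf A(r(g),g)\ge A(0,\bar g)>0$. So $k=H\circ r$ near $\bar g$. This function decreases, so it equals $K$ there.

*Part 4.* We have $X^y_t\ge\mu_0t+\sqrt\varepsilon N_t$, where $N$ is a continuous martingale with $\langle N\rangle_t\le\sigma_1^2t$. The exponential martingale inequality gives

$$\mathbb P(X_t^y\le\bar x\text{ for some }t\ge\theta_0)\le\exp\Big(-\frac{\mu_0(\mu_0\theta_0/2-\bar x)}{\varepsilon\sigma_1^2}\Big).$$

Off this event, the supremum of $J_\theta$ is attained on $[0,\theta_0]$.

For Lipschitz coefficients, the Freidlin–Wentzell theorem states that every closed set $\mathcal C\subset C[0,\theta_0]$ satisfies

$$\limsup_{\varepsilon\to0}\varepsilon\log\mathbb P(X^y\in\mathcal C)\le-\inf\{I(v):\varphi^{y,v}\in\mathcal C\}.$$

See Baldi and Caramellino (2011) for unbounded drift. Apply this to $\mathcal C=\{\max_{\theta\le\theta_0}J_\theta\ge s\}$ and let $\theta_0\to\infty$. ∎

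### Proof of Lemma 4.2

*Step 1: a shift of the noise.* Define

$$\Theta(W)=W-\varepsilon^{-1/2}\int_0^{(\cdot-t)^+}v_u\,du,\qquad\mathbb Q=\mathbb P\circ\Theta^{-1}.$$

By the Cameron–Martin theorem, $\mathbb Q$ is equivalent to $\mathbb P$. The two agree on $\mathcal F_t$. Under $\mathbb Q$, the process $W^{\mathbb Q}=W+\varepsilon^{-1/2}\int_0^{(\cdot-t)^+}v_u\,du$ is a Brownian motion, and $R_{t+u}$ has drift $\mu-\sigma v_u$. Let

$$dX_u=(\mu(X_u)-\sigma(X_u)v_u)\,du+\sqrt\varepsilon\,\sigma(X_u)\,dW^{\mathbb Q}_{t+u},\qquad X_0=y.$$

Under $\mathbb Q$, the process $X$ is independent of $\mathcal F_t$. Gronwall's inequality gives $\mathbb E_{\mathbb Q}\|X-\varphi^{y,v}\|^2\le C\varepsilon$, where $\|\cdot\|$ is the supremum norm on $[0,\theta]$.

On $B$ we have $R_{t+u}\le X_u$ whenever $t+u<\tau_0$. This follows by applying Itô's formula and Gronwall's inequality to $((R_{t+u}-X_u)^+)^2$, which dividends can only decrease.

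*Step 2: change of measure.* Put $Y=\mathbf 1_B(\Gamma_t-\Gamma_{t+\theta})$ and $n=\mathbb E[\mathbf 1_B\Gamma_t]$. We claim that (4.2) follows once

$$\mathbb E_{\mathbb Q}Y\ge\gamma n \tag{A.3}$$

holds for small $\varepsilon$, with a fixed $\gamma>0$. Indeed, $d\mathbb P/d\mathbb Q=\exp(\xi/\sqrt\varepsilon-I(v)/\varepsilon)$, where under $\mathbb Q$ the variable $\xi$ is $N(0,2I(v))$ and independent of $\mathcal F_t$. Since $0\le Y\le\mathbf 1_B\Gamma_t$,

$$\mathbb EY\ge e^{-(I(v)+\lambda/2)/\varepsilon}\Big(\gamma-\mathbb Q\big(\xi<-\tfrac{\lambda}{2\sqrt\varepsilon}\big)\Big)n.$$

This gives (4.2) for small $\varepsilon$.

*Step 3: ruin tests.* On $B\cap\{X_\theta<0\}$ we have $\Gamma_{t+\theta}=0$. Since $\mathbb Q(X_\theta<0)\to1$, (A.3) holds with $\gamma=1/2$.

*Step 4: looting tests.* Define a strategy $D'$ that equals $D$ up to time $t$, and at all times off $B$. On $B$, for $0<u<\theta$, set

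$$D'_{t+u}=D_{t+u}\circ\Theta+\int_0^u\sigma(R_{t+l}\circ\Theta)\,v_l\,\mathbf 1_{\{t+l<\tau_0\circ\Theta\}}\,dl,$$

and pay the remaining surplus at $t+\theta$. This strategy is adapted, and it is non-decreasing because $v\ge0$.

Composing the equation for $R$ with $\Theta$ shows that, on $B$, the surplus under $D'$ equals $R\circ\Theta$ before $t+\theta$. The rule sees only the surplus, so it assigns $\Gamma\circ\Theta$ on that interval. By (2.1) and the optimality of $D$,

$$\mathbb E_{\mathbb Q}\Big[\mathbf 1_B\int_{(t,t+\theta)}e^{-\delta(u-t)}dF_u\Big]\le\mathbb E[\mathbf 1_BZ_t]\le sn .$$

Since $c$ is decreasing and Lipschitz, the comparison in Step 1 shows that, on $B$, the integral is at least

$$\Gamma_tJ_\theta(X)-C(1+\|X\|)(\Gamma_t-\Gamma_{t+\theta}).$$

Independence and the Cauchy–Schwarz inequality now give

$$sn\ge n\,\mathbb E_{\mathbb Q}J_\theta(X)-C\sqrt{n\,\mathbb E_{\mathbb Q}Y}.$$

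Since $\mathbb E_{\mathbb Q}J_\theta(X)\to J_\theta(\varphi^{y,v})>s$, (A.3) follows. All constants depend only on the model, the test and $\lambda$. ∎

### Proof of Lemma 4.3

On $[0,T']$ we have $\zeta\le R\le b(S)$. By (3.1), for small $\varepsilon$,

$$|\dot S-\delta S+c(R)|\le\alpha\zeta/2\le\delta\zeta. \tag{A.4}$$

When $S\ge g$, (4.3) gives $c(R)\ge\delta S+\alpha\zeta$, and so $\dot S\le-\alpha\zeta/2$. This proves the last assertion. Integrating (A.4) also shows that if $S_{T'}=\zeta$, then

$$\int_u^{T'}e^{-\delta(l-u)}c(R_l)\,dl\ge S_u-\zeta\qquad(u\le T'). \tag{A.5}$$

Since $\rho$ is not a stopping time, we use the grid $t_j=j\varepsilon$. Let $O_j$ be the event that $\sqrt\varepsilon\int\sigma(R)\,dW$ oscillates by more than $\zeta$ on $[t_{j-1},t_j]$, with $O_0=\emptyset$. Then

$$\mathbb P(O_j)\le2\exp\big(-\zeta^2/(8\sigma_1^2\varepsilon^2)\big).$$

Consider the event in the lemma. Let $t_j$ be the first grid point at or after $\rho$, and suppose that $O_j$ does not occur. No dividends are paid on $(\rho,T']$. The drift of $R$ is positive, and $\dot S\ge-\mu(0)-\delta\zeta$. So for small $\varepsilon$, neither $R$ nor $S$ falls by more than $\zeta$ on $[\rho,t_j\wedge T']$. Both $R_\rho$ and $S_\rho$ exceed $4\zeta$, by (4.3) and the choice of $\zeta$. Therefore

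$$T'>t_j,\qquad R_{t_j}\ge y-\zeta,\qquad S_{t_j}\ge s-\zeta.$$

Let $X^{(j)}$ be the diffusion without dividends that starts from $y-\zeta$ at time $t_j$ and is driven by $W$. By comparison, it lies below $R$ on $[t_j,T']$. If $R_{T'}=\zeta$, then $X^{(j)}$ reaches $\zeta$. If $S_{T'}=\zeta$, then (A.5) gives $\sup_\theta J_\theta(X^{(j)}_{t_j+\cdot})\ge s-2\zeta$.

For fixed $j$, the first of these events has probability

$$\frac{1-p(y-\zeta)}{1-p(\zeta)}=e^{-(H(y-\zeta)-H(\zeta)+o(1))/\varepsilon}.$$

The second is bounded by Lemma 4.1(4). Summing these bounds and $\mathbb P(O_j)$ over at most $2+t/\varepsilon$ values of $j$ proves the claim. ∎

### Proof of Theorem 4.1

*Step 1: the firm is at risk whenever its franchise value is not growing.* Fix $g\in[0,\bar g)$ and $\lambda>0$. The compact sets

$$\mathcal C_\eta=\{(y,s):y\ge0,\ g-\eta\le s\le\bar g,\ \delta s-c(y)\le\eta\}$$

decrease, as $\eta\downarrow0$, to $\mathcal C_0=\{g\le s\le\bar g,\ 0\le y\le r(s)\}$.

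By Lemma 4.1(2), $\mathcal C_0$ is covered by open quadrants $(-\infty,y)\times(-\infty,s)$ belonging to tests with $I(v)<K(g)+\lambda$. Finitely many suffice, and they also cover $\mathcal C_\eta$ for all small $\eta>0$. Fix such an $\eta$, and let $\theta$ be the longest of the test horizons. In any regime, put

$$B_t=\{\Gamma_t>0,\ (R_t,G_t)\in\mathcal C_\eta\},\qquad\pi(t)=\mathbb E[\mathbf 1_{B_t}\Gamma_t].$$

Partition $B_t$ according to the quadrants and apply Lemma 4.2. For $\varepsilon$ below a threshold that does not depend on the regime,

$$\pi(t)\le e^{(K(g)+2\lambda)/\varepsilon}\,\mathbb E[\Gamma_t-\Gamma_{t+\theta}]\qquad(t\ge0). \tag{A.6}$$

*Step 2: the franchise value cannot keep growing.* Take $g=0$. On $\{\Gamma_t>0\}$, the quantity $\delta G_t-c(R_t)$ is at least $-\mu(0)$, and it exceeds $\eta$ off $B_t$. By (A.2) and $0\le Z\le\bar g$, for every $L$,

$$\bar g\ge\mathbb EZ_L-\mathbb EZ_0\ge\eta\int_0^L\mathbb E\Gamma_t\,dt-(\eta+\mu(0))\int_0^L\pi(t)\,dt. \tag{A.7}$$

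Now $\int_0^\infty\mathbb E\Gamma_t\,dt=\mathbb ET$ and $\int_0^\infty(\Gamma_t-\Gamma_{t+\theta})\,dt\le\theta$. Hence

$$\eta\,\mathbb ET\le\bar g+(\eta+\mu(0))\,\theta\,e^{(\kappa+2\lambda)/\varepsilon}.$$

This proves $\limsup\varepsilon\log m^*_\varepsilon(x)\le\kappa$.

*Step 3: attainment.* Fix $\lambda>0$. Choose $g\in(0,\bar g)$ with $k(g)>\kappa-\lambda$, and then $s_0<\bar g$ with $s_0>\max\{g,\vartheta\bar g,\bar g-\lambda\}$. Use the score rule with (4.3). Its value is at least $x+s_0p(\zeta)$, which tends to $x+s_0$.

For small $\zeta$, every point $(y,s)$ of the compact set

$$\mathcal S=\{(b(s),s):g\le s\le s_0\}\cup\{(x\wedge b(s_0),s_0)\}$$

satisfies

$$y>2\zeta,\qquad s-2\zeta>\vartheta c(y-\zeta)^+/\delta.$$

For the barrier points this follows from $c(y-\zeta)/\delta\le s+C\zeta$ and $s\ge g$. For the initial point it follows from $s_0>\vartheta\bar g$.

These conditions are open, and they imply $\Psi_\zeta(y,s)>0$ by Lemma 4.1(1). So there are finitely many points with $\Psi_\zeta>0$ such that each point of $\mathcal S$ dominates one of them coordinatewise. Lemma 4.3, with $t=2\bar g/(\alpha\zeta)$, gives

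$$\mathbb P(T'<\infty,\ S_\rho>g)\to0 .$$

If instead $S_\rho\le g$, then $\rho>0$ and $R_\rho=b(S_\rho)$. Thus $R_\rho\ge r(g)-2\zeta$ and $S_\rho\ge g-\zeta$. By lower semicontinuity, $\Psi_\zeta(r(g)-2\zeta,g-\zeta)>\kappa-\lambda$ for small $\zeta$. A second application of Lemma 4.3 yields

$$\mathbb P\big(T\le e^{(\kappa-3\lambda)/\varepsilon}\big)\to0 .$$

This proves the lower bound on $m_\varepsilon^*(x)$.

Finally, let $\lambda=\lambda(\varepsilon)$ tend to zero slowly enough. The values then tend to $x+\bar g$. The last display, together with Step 2 and Markov's inequality, gives $\varepsilon\log T\to\kappa$ in probability. ∎

### Proof of Proposition 4.1

*Part 1.* Fix a small $\eta>0$, and define $B_t$ as above with $g=0$. In this proof, constants do not depend on $\eta$ or $\omega$. Put

$$y=\bar x\wedge\inf\{z>0:\omega(z)\le\eta\}.$$

We claim that $R_t\le y+C_1\eta$ on $B_t$, for small $\varepsilon$. If $y\ge\bar x-\eta$, this follows from $G_t\ge0$, which gives $c(R_t)\ge-\eta$.

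Otherwise put $b=y+\eta<\bar x$. On $\{R_t\ge b\}$, shareholders could switch to the constant barrier $b$. The surplus would then remain in $(y,b]$ for a time $1/\eta$ with probability $1-o(1)$, uniformly in $y$. The hazard there is at most $\eta$. The residual lifetime $\widetilde T$ would therefore satisfy

$$\mathbb Ee^{-\delta\widetilde T}\le\eta/\delta+e^{-\delta/\eta}+o(1)\le3\eta/\delta.$$

Optimality and (2.1) give $G_t\ge c(b)/\delta-3(\bar g+\bar x)\eta/\delta$ on $\{R_t\ge b\}$. On $B_t$ this implies $c(R_t)\ge c(b)-C\eta$, which proves the claim.

Now take $\theta=(C_1+2)\eta$ and the constant control $v=(1+\max_{[0,\bar x+1]}\mu)/\sigma_0$ on $[0,\theta]$. The path from $y+C_1\eta$ has slope at most $-1$, so it is at most $y-\eta$ on $[\theta-\eta,\theta]$. Since $\omega>\eta$ on $(0,y)$, Step 1 of the proof of Lemma 4.2 gives (A.3) for $B=B_t$, with $\gamma=(1-e^{-\eta^2})/2$.

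As $I(v)\le C\eta$, Step 2 of that proof gives (A.6) with exponent $C\eta$. By (A.7), $\limsup\varepsilon\log m_\varepsilon^*(x)\le C\eta$. Let $\eta\downarrow0$.

*Part 2.* Proposition 2.1 and (A.7) hold for these rules with the same proofs. A single ruin test from just above $\bar x$ covers $\mathcal C_0$. This gives the upper bound $H(\bar x)$.

Conversely, fix $b\in(0,\bar x)$. Liquidate at ruin, or as soon as $R_t>b$ or $\int_{[0,t]}\mathbf 1_{\{R_u<b\}}dD_u>0$. Before liquidation, every strategy coincides with the barrier strategy at $b$. Since $c>0$ on $[0,b]$, (2.1) shows that following this barrier until ruin is optimal.

For this strategy, Itô's formula applied to $p(R)$ and to $R$ gives

$$\frac{p(x\wedge b)}{p'(b)}=\mathbb E[D_{\tau_0}-D_0]\le b+\Big(\max_{[0,b]}\mu\Big)\mathbb E\tau_0 .$$

Hence $\liminf\varepsilon\log\mathbb E\tau_0\ge H(b)$. Let $b\uparrow\bar x$. ∎

### Proof of Theorem 5.1

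*The bound for regimes.* Use (A.6) for the given $g$, with $\eta<g$. Define

$$j(t)=\mathbb E\big(Z_t-(g-\eta)\Gamma_t\big)^+,\qquad n(t)=\mathbb E[\Gamma_t\mathbf 1_{\{G_t>g-\eta\}}].$$

Then $j\le\bar gn\le\bar g$. Also $\mathbb EZ_0\ge\mathcal P(D)-x\ge g$, so $j(0)\ge\eta$.

Apply the Tanaka–Meyer formula to $(Z-(g-\eta)\Gamma)^+$, using (A.2). The local time, the jump corrections and the term $-(R+g-\eta)\,d\Gamma$ are all non-negative. Therefore

$$j(t)\ge\eta+\eta\int_0^tn(u)\,du-(\eta+\mu(0))\int_0^t\pi(u)\,du .$$

Set $L=3\bar g^2/\eta^2$, and suppose that $(\eta+\mu(0))\int_0^L\pi\le\eta/2$. Then $j\ge\eta/2$ and $n\ge\eta/(2\bar g)$ on $[0,L]$. This gives $j(L)>\bar g$, which is impossible. By (A.6),

$$\frac{\eta}{2(\eta+\mu(0))}\le\int_0^L\pi(t)\,dt\le L\,e^{(K(g)+2\lambda)/\varepsilon}\,\mathbb P(T\le L+\theta).$$

Since $\mathbb P(T\le L+\theta)\le e^{\delta(L+\theta)}\mathbb Ee^{-\delta T}$, we obtain $\limsup(-\varepsilon\log q^{\rm rule}_\varepsilon)\le K(g)$.

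*Attainment by score rules.* Take $g'\in[g,\bar g)$. Use (4.3) with $g'$ in place of $g$ and $s_0=g'+\zeta$. For small $\varepsilon$, the value is at least $x+s_0p(\zeta)\ge x+g$.

Since $x\ge r(g)>b(s_0)$, the firm starts on the barrier. Hence $R_\rho\ge r(s_0)-2\zeta$ and $S_\rho\ge g'-\zeta$ whenever $T'<\infty$. For small $\zeta$ and then small $\varepsilon$, Lemma 4.3 and lower semicontinuity give

$$\mathbb P(T\le t)\le(1+t)\,e^{-(k(g')-2\lambda)/\varepsilon}\qquad(t\ge0).$$

Integrate against $\delta e^{-\delta t}dt$ and take the supremum over $g'$. The endpoint $\bar g$ can be ignored, because $k(\bar g)=0$.

*The bound for dictated dividends.* Let $\mathcal P(D)\ge x+g$ and $0<\eta<g$. By (2.1),

$$g\le g-\eta+\mu(0)\int_0^\infty e^{-\delta t}\,\mathbb E[\Gamma_t\mathbf 1_{\{R_t\le r(g-\eta)\}}]\,dt.$$

Apply Lemma 4.2 with a ruin test from $r(g-\eta)$ of cost below $H(r(g-\eta))+\lambda$. Since

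$$\int_0^\infty e^{-\delta t}\,\mathbb P(T\le t+\theta)\,dt\le\frac{e^{\delta\theta}}{\delta}\,\mathbb Ee^{-\delta T},$$

we get $\limsup(-\varepsilon\log q^{\rm dict}_\varepsilon)\le H(r(g-\eta))+2\lambda$. Let $\eta,\lambda\downarrow0$.

*Attainment by barriers.* Take $T=\tau_0$ and a constant barrier $b\in(0,r(g))$. Itô's formula for $e^{-\delta t}(1-p(R_t))$, together with (2.1), gives

$$\mathbb Ee^{-\delta\tau_0}\le1-p(b)+p'(b)(b+\bar g)=e^{-(H(b)+o(1))/\varepsilon}.$$

The value is at least $x+c(b)(1-\mathbb Ee^{-\delta\tau_0})/\delta$, which exceeds $x+g$ for small $\varepsilon$. Let $b\uparrow r(g)$.

The last assertion of the theorem is Lemma 4.1(3). ∎

### Proof of Theorem 6.1

For $g=(1-z)\mu/\delta$ we have $r(g)=z\mu/\delta$, so $H(r(g))=\Lambda z$. The controlled path is $\varphi_t=r(g)+\mu t-\sigma\int_0^tv_u\,du$. With $\xi=\delta\theta$,

$$J_\theta(\varphi)=g(1-e^{-\xi})-\frac\mu\delta\big(1-(1+\xi)e^{-\xi}\big)+\sigma\int_0^\theta v_u\big(e^{-\delta u}-e^{-\xi}\big)du.$$

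Thus $J_\theta(\varphi)\ge g$ is equivalent to

$$\sigma\int_0^\theta v_u\big(e^{\delta(\theta-u)}-1\big)du\ge\frac\mu\delta\,(e^\xi-\xi-z).$$

The kernel $e^{\delta(\theta-u)}-1$ has squared $L^2$ norm $(e^{2\xi}-4e^\xi+2\xi+3)/(2\delta)$. The Cauchy–Schwarz inequality is sharp when $v$ is proportional to this kernel. Minimising over $\theta$ gives $A(r(g),g)=\Lambda f(z)$ for $z<1$. At $z=1$ both sides vanish.

The function $\sqrt f$ is an infimum of decreasing affine functions of $z$. It is therefore non-increasing, concave and upper semicontinuous on $[0,1]$, and hence continuous. Also $f(1)=0$, and $f(0)>0$ by Lemma 4.1(1). So $f$ has a unique fixed point $\kappa_0\in(0,1)$, and

$$K(g)=\Lambda\sup_{0\le z'\le z}\min\{z',f(z')\}=\Lambda\min\{z,\kappa_0\}.\qquad∎$$
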